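# BIN PACKING: NP-HARDNESS AND AVERAGE-CASE COMPLETENESS FOR INDEPENDENT IDENTICALLY DISTRIBUTED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## 1.

In the one-dimensional bin packing problem we are given a capacity \(B\) and a list \(S\) of \(n\) objects with weights in \((0,B]\). The list must be split into the least number \(F^*(S)\) of parts, each of total weight at most \(B\). The problem is NP-hard even when \(B\) is written in unary [1]. Its probabilistic analysis starts from the hope that the difficulty disappears when the weights are independent samples from one distribution. We call such lists *random*.

Gimadi and Zalyubovskii [2] studied two classes of lists, the \(B\)-asymmetric and the \(B\)-regular ones, which a simple algorithm packs optimally. They asked whether random lists can be solved cheaply when only the distribution has the corresponding property, and gave an asymptotic answer. For example, for \(B\)-regular distributions with mean weight of order \(B\), and \(B=o(n/\ln n)\), their algorithm has relative error \(O(\sqrt{B\ln n/n})\) and failure probability \(O(B/n^2)\).

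For arbitrary lists, the additive error \(O(\log F^*)\) is now attainable in polynomial time [3], while any constant additive error is NP-hard to guarantee ([4]; see [5] for a growing lower bound). These hardness proofs prescribe the number of objects of each weight exactly, and sampling destroys such information. They leave open whether independence alone makes the exact optimum accessible.

We show that, under standard complexity assumptions, it does not. There are three results.

* Unless \(\mathrm{NP}\subseteq\mathrm{BPP}\), no polynomial algorithm finds the optimum of a random list, for all distributions, with probability tending to one. A certain small absolute constant is already unattainable as the failure probability. As in [2], the distribution may depend on \(n\). The result holds even if the distribution is known and \(B\le n^\gamma\), for any fixed \(\gamma>0\).
* Under the same assumption, zero error with failure probability \(n^{-\gamma}\) is unattainable on \(B\)-regular distributions with \(B\le n^\gamma\). Thus the relative error of [2] for this class cannot be removed while the failure probability stays polynomially small.
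* There is one explicit distribution \(\mu\) on the dyadic rationals in \([1/8,3/8]\), symmetric about \(1/4\) and independent of \(n\), for which packing into unit bins is complete for NP on the average in the sense of Levin [6], under randomized reductions.

We know of no earlier hardness result for the optimum of random lists. Determining the order of the expected waste of a distribution is hard when \(B\) is written in binary, but takes time polynomial in \(B\) [7]. Hardness is known to survive small perturbations of the numbers in strongly NP-hard problems [8], and random deletions in several problems, including vertex cover and subset sum [9]. In both models a prescribed instance is modified at random. Livne [10] gave average-case complete versions of natural NP-complete problems, but his distributions are defined on whole instances and do not have independent coordinates. A graph colouring problem that is complete under the uniform distribution appears in [11].

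The proofs use several known ideas. Far inside a cone of optimal patterns, an integer program reduces to a problem on a finite group (Gomory [12]; for the role of this cone in random bin packing see [13]). Sufficiently wide noise is nearly uniform modulo a lattice, as in Ajtai's reduction [14]. Convexity forces numbers with a given sum to be equal, as in Behrend's construction [15]. Like [4], our first reduction starts from the gap version of vertex cover. What has to be built is a set of weights whose group problem is hard for a *random* group element. For the first result, this hardness must moreover amount to a constant fraction of a bin.

Section 2 fixes the terminology. In Section 3 we pass from random lists to finite groups. Sections 4 and 5 prove the first result (Theorem 1). Section 6 treats \(B\)-regular distributions (Theorem 2), and Section 7 constructs \(\mu\) (Theorem 3).

## 2.

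Until Section 7 the weights belong to \(I_B=\{1,\dots,B\}\), and a distribution is a rational vector \(p=(p_1,\dots,p_B)\). In the terminology of [2], an algorithm has *estimates* \((\varepsilon_n,\delta_n)\) if it uses more than \((1+\varepsilon_n)F^*(S)\) bins with probability at most \(\delta_n\). We study the case \(\varepsilon_n=0\) and require only the number \(F^*(S)\), not a packing. Algorithms may be randomized, and the probability of error is taken over both the list and the algorithm's own choices.

A non-negative function \(f\) on \(I_B\) is *\(b\)-symmetric* if \(f(r)=f(b-r)\) for \(0<r<b\) and \(f(r)=0\) for \(r>b\). When \(B\) is a power of two, sums of \(b\)-symmetric functions over powers of two \(b\le B\) are called *\(B\)-regular*. In particular, every \((B/2)\)-symmetric distribution is \(B\)-regular.

A problem with a sequence of input distributions \(D_n\) is *easy on the average* if some randomized algorithm, given \(n\), \(\delta>0\) and an input drawn from \(D_n\), works in time polynomial in \(n/\delta\) and errs with probability at most \(\delta\). For languages this is the class HeurBPP. We ignore the exponentially small errors that arise when random choices are made with fair coins.

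Besides the classical reductions of [1], we use two published results. Let \(\tau\) denote the least size of a vertex cover of a graph.

**Fact A** (see [16]). *There is a rational constant \(\varepsilon\in(0,1/10]\) such that, for a cubic graph on \(L\) vertices and an integer \(t\le L\), it is NP-hard to distinguish \(\tau\le t\) from \(\tau\ge t+10\varepsilon L\).*

**Fact B** ([17]; see also [18]). *If every language in NP is easy on the average under the uniform distribution on \(\{0,1\}^n\), then every language in NP is easy on the average under every polynomial-time samplable sequence of distributions.*

## 3.

Let \(W\subseteq I_B\) be a set of weights. We identify a multiset of objects with its characteristic function in \(\mathbb Z^W\), and write \(|x|\) for the sum of the absolute values of the coordinates of \(x\). A *pattern* is a multiset of total weight at most \(B\).

Give each weight a *price* \(y\in P^{-1}\mathbb Z\), where \(P\) is a positive integer, and a *label* \(\ell\) in a finite abelian group \(G\). Extend both additively. The *waste* of a pattern \(T\) is \(1-y(T)\). Put

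\[
\pi(x)=\bigl(-y(x)\bmod 1,\ \ell(x)\bigr)\in\widehat G=(P^{-1}\mathbb Z/\mathbb Z)\times G .
\]

We write the elements of \(\widehat G\) as \((\rho,\theta)\) with \(0\le\rho<1\).

Let \(\mathcal T\) be a set of patterns of waste zero in which every weight occurs, and let \(K\ge4\) be an upper bound for \(B\), \(P\) and the cardinality of \(\mathcal T\). We call these data a *\(K\)-scheme* if the following conditions hold.

**(S1)** Every pattern has non-negative waste. Every pattern of waste zero has label zero. Some pattern has waste \(1/P\) and label zero.

**(S2)** Every \(x\in\mathbb Z^W\) with \(\pi(x)=0\) equals \(\sum_{T\in\mathcal T}c_TT\) with integers \(|c_T|\le K|x|\).

**(S3)** For every \(h\in\widehat G\) one can compute in polynomial time a vector \(\zeta(h)\in\mathbb Z^W\) with coordinate sum zero, \(|\zeta(h)|\le K\) and \(\pi(\zeta(h))=h\).

A distribution is *\(K\)-admissible* if \(p=\sum_{T\in\mathcal T}\alpha_TT\) with all \(\alpha_T\ge1/K\). In that case \(p_r\ge1/K\) for all \(r\in W\). Finally, let \(\varphi(\theta)\) be the least total waste of a finite family of patterns whose labels sum to \(\theta\).

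**Lemma 1.** *Consider a \(K\)-scheme, a \(K\)-admissible distribution \(p\), and \(n\ge K^{14}\). Suppose that an algorithm \(\mathcal A\) decides whether \(F^*(S)=\lceil y(S)\rceil\) for random lists of length \(n\) with error probability at most \(\delta\). Then one call of \(\mathcal A\), with polynomial additional work, decides whether \(\varphi(\theta)\le\rho\) for uniformly random \((\rho,\theta)\in\widehat G\) with error probability at most \(\delta+K^{-3}\).*

**Proof.** Draw a random list with characteristic function \(\chi\), and put

\[
h=(\rho,\theta)-\pi(\chi),\qquad \chi'=\chi+\zeta(h).
\]

Then \(\pi(\chi')=(\rho,\theta)\). If \(\chi'\ge0\), give this list to \(\mathcal A\) in random order and return its answer. Otherwise count the run as an error.

First we show that \(\chi'\) poses the right question. We have \(\lceil y(\chi')\rceil=y(\chi')+\rho\), and a packing into \(m\) bins has total waste \(m-y(\chi')\ge0\). Hence \(F^*\ge\lceil y(\chi')\rceil\), and equality implies \(\varphi(\theta)\le\rho\).

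Conversely, let \(\varphi(\theta)\le\rho\). By (S1) there is a family of fewer than \(P\) patterns with total label \(\theta\) and total waste exactly \(\rho\). Its union \(R\) satisfies \(\pi(R)=(\rho,\theta)\) and \(|R|\le K^2\). Since \(\mathbf E|\chi-np|\le\sqrt{Kn}\), we have \(|\chi-np|\le K^4\sqrt n\) except with probability \(K^{-7/2}\). When this bound holds, the vector

\[
x=\chi'-R-\sum_{T\in\mathcal T}\lfloor n\alpha_T\rfloor T
\]

has \(\pi(x)=0\) and \(|x|\le2K^4\sqrt n\). By (S2), \(x=\sum c_TT\) with \(|c_T|\le2K^5\sqrt n\le\lfloor n/K\rfloor\). Therefore \(\chi'=R+\sum(\lfloor n\alpha_T\rfloor+c_T)T\) describes a packing of total waste \(\rho\), and \(F^*=\lceil y(\chi')\rceil\).

It remains to compare the laws of \(\chi'\) and \(\chi\). The element \(h\) is uniform and independent of \(\chi\), so we may fix it. The vector \(\zeta(h)\) is a sum of at most \(K/2\) shifts, each replacing an object of some weight \(s\) by an object of another weight \(r\).

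Consider one such shift. Given all coordinates other than \(r\) and \(s\), the variable \(\chi(r)\) is binomial with \(M=\chi(r)+\chi(s)\) trials and variance at least \(M/(2K)\). The total variation distance between a binomial law and its unit shift equals its largest atom, which is at most the reciprocal of its standard deviation. Chebyshev's inequality gives \(\Pr\{M<n/K\}\le2K/n\). So one shift changes the law of \(\chi\) by at most \(2K/\sqrt n\), and all the shifts change it by at most \(K^2/\sqrt n\le K^{-5}\).

The total error is at most \(\delta+K^{-7/2}+K^{-5}\le\delta+K^{-3}\). \(\square\)

Consequently, if \((\rho,\theta)\) is uniform on a subset of density \(\Delta\) in \(\widehat G\), the error probability is at most

\[
(\delta+K^{-3})/\Delta. \tag{1}
\]

We shall verify (S2) and (S3) by the next lemma. Write \(x\equiv x'\) if \(x-x'\) is an integer combination of patterns from \(\mathcal T\). Let \(\mathbf 1_e\) denote the unit vector with coordinate \(e\).

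**Lemma 2.** *Let (S1) hold and let \(G=(Q^{-1}\mathbb Z/\mathbb Z)^E\). Suppose that \(\xi\) and \(\eta_e\), \(e\in E\), are differences of two objects, with \(y(\xi)=1/P\), \(\ell(\xi)=0\) and \(\ell(\eta_e)=\pm\mathbf 1_e/Q\). Suppose also that*

* *\(P\xi\equiv0\);*
* *each \(Q\eta_e\) is congruent to a multiple of \(\xi\);*
* *each object is congruent to an integer combination of \(\xi\) and the \(\eta_e\).*

*If all coefficients in these congruences, including those of the patterns, are at most \(M\) in absolute value, then (S2) and (S3) hold with a bound polynomial in \(M,P,Q,|E|\).*

**Proof.** Let \(\pi(x)=0\), and write \(x\equiv k\xi+\sum k_e\eta_e\). Comparison of labels shows that \(Q\) divides every \(k_e\), so \(x\equiv k'\xi\). Comparison of prices shows that \(P\) divides \(k'\), so \(x\equiv0\). The coefficients used are at most \(|x|\) times a polynomial in the stated parameters.

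For (S3), take \(\zeta(h)=k\xi+\sum k_e\eta_e\). First choose \(0\le k_e<Q\) to match the label, and then \(0\le k<P\) to match the price. \(\square\)

## 4.

Fix a cubic graph with vertices \(1,\dots,L\) and edge set \(E=\{1,\dots,3L/2\}\). We shall construct a scheme in which, for almost all \(\theta\), the value \(\varphi(\theta)\) is nearly proportional to \(\tau\), with a coefficient of order \(1/L\). The order of this coefficient is what will make the failure probability constant.

Each vertex can be allotted only an interval of prices of length \(O(1/L)\), and yet the vertices must be connected according to an arbitrary graph. We connect them through chains along which labels decrease faster than price differences. At the ends of the chains the labels are so small that all edges can share one short interval of prices. This section describes the chains, and the next one turns them into weights.

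Put \(\lambda=9/10\).

**Lemma 3.** *There is a rational constant \(\kappa\in(0,1]\) with the following property. If \(\Pi\) is a non-zero integer polynomial whose coefficients have absolute values summing to at most \(6\), and its lowest term has degree \(i\), then \(|\Pi(\lambda)|\ge\kappa\lambda^i\).*

**Proof.** We may assume \(i=0\). Suppose that the values at \(\lambda\) of a sequence of such polynomials tend to zero. Pass to a subsequence in which every coefficient is eventually constant. The limit is a polynomial of the same kind, with non-zero constant term, that vanishes at \(9/10\). Its constant term must then be divisible by \(9\), which is impossible. \(\square\)

Take \(\varepsilon\) from Fact A and define the absolute constants

\[
\beta=\varepsilon/9,\qquad q=\lceil16/(\beta\kappa\varepsilon^2)\rceil,\qquad c=10^{-q^3}.
\]

Let \(J\) be the least positive integer with \((2\lambda^3)^J\ge L\). Since \(2\lambda^3>1\), we have \(J=O(\log L)\). Put

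\[
Q=q2^J,\qquad G=(Q^{-1}\mathbb Z/\mathbb Z)^E,\qquad \omega=\beta c\kappa\lambda^{3J}/(3L).
\]

For \(\theta\in G\), let \(\|\theta_e\|\) be the distance from \(\theta_e\) to the nearest integer, and let \(\|\theta\|=\sum_e\|\theta_e\|\).

We introduce *tokens* and *links*. Each has a label in \(G\) and a *value* \(u\ge0\).

* At a vertex \(v\) there is one *coarse token* for each of the \(q^3\) labels \(g\) that are supported on the edges at \(v\) and satisfy \(qg=0\). The token with \(g=0\) is called *blank* and has value \(0\). The others have the distinct values \(10^ic\), \(1\le i<q^3\).
* If \(e\) is the \(m\)-th edge at \(v\), \(m=1,2,3\), and \(1\le j\le J\), there is a *chain token* \((v,e,j)\) at \(v\). Its label is \((-2)^{-j}\mathbf 1_e/q\), and its value is \(\beta c\lambda^i\), where \(i=3(j-1)+m\).
* For each edge \(e\) there is a link \(h_e\) with label \(-(-2)^{-J}\mathbf 1_e/q\) and value \(e\omega\). There is also a link \(h_0\) with label and value zero.

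A *load at \(v\)* consists of three tokens at \(v\), repetitions allowed, and one arbitrary link. Its label and value are the corresponding sums. The *thresholds at \(v\)* are the values of the loads at \(v\) with label zero, together with the numbers \(u(k)-c\) for the non-blank coarse tokens \(k\) at \(v\). All thresholds lie in \([0,1/2]\), and \(0\) is one of them.

**Lemma 4.** *Let \(M\) be a load and \(\sigma\) a threshold at the same vertex. If \(d=u(M)-\sigma\) satisfies \(0\le d<c\), then \(\|\ell(M)\|\le\varepsilon^2d/c\).*

**Proof.** The coarse tokens contribute a multiple of \(10c\) to the value of a load. The other members contribute between \(0\) and \(c/2\). Thus \(\sigma\) cannot have the form \(u(k)-c\), and so \(\sigma=u(M_0)\) with \(\ell(M_0)=0\). For the same reason the coarse contributions of \(M\) and \(M_0\) are equal. Reading decimal digits, we see that the two loads have the same non-blank coarse tokens.

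Suppose that their chain tokens differ. Cancel the common ones, and let \(i\) be the least exponent of \(\lambda\) that remains. Link values lie in \([0,\beta c\kappa\lambda^{3J}/2]\), so Lemma 3 gives \(d\ge\beta c\kappa\lambda^i/2\). At most six chain tokens and two links remain. Since \(2^{-1/3}<\lambda\), each has a label of norm at most \(\lambda^i/q\). Hence

\[
\|\ell(M)\|=\|\ell(M)-\ell(M_0)\|\le8\lambda^i/q\le\varepsilon^2d/c .
\]

If only the links differ, then \(d\ge\omega\) and \(\|\ell(M)\|\le2/Q\le2\lambda^{3J}/(qL)\le\varepsilon^2\omega/c\). If nothing differs, then \(\ell(M)=0\). \(\square\)

## 5.

Let \(A\) be the power of two with \(512L\le A<1024L\). Let \(D\) be the least common denominator of \(c\) and all the values; it is polynomial in \(L\). Put

\[
a_v=A/8+8v+1,\qquad z_v=(L+1-v)^2,\qquad Z=4L^2 .
\]

We describe each kind of object by a triple \((a,z,f)\).

| object | \(a\) | \(z\) | \(f\) |
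|---|---|---|---|
| token \(k\) at \(v\) | \(a_v\) | \(z_v\) | \(-u(k)\) |
| link \(h\) | \(4\) | \(Z\) | \(-u(h)\) |
| lid \((v,\sigma)\), \(\sigma\) a threshold at \(v\) | \(A-3a_v-4\) | \(-3z_v-Z\) | \(\sigma\) |
| plug at \(v\) | \(3a_v-4\) | \(3z_v+Z\) | \(0\) |
| coin \(C_\sigma\), \(\sigma=0,1/D,\dots,1\) | \(8\) | \(0\) | \(-\sigma\) |
| grain | \(1\) | \(2Z\) | \(0\) |
| block \(X\) | \(A/2+8\) | \(0\) | \(1\) |

Let \(H\) be the least power of two exceeding \(2A\max(2Z,D)\). The weight of an object is \(aH^2+zH+fD\), and the capacity is \(B=AH^2\). Different objects have different weights. The price of an object is \((a+f)/A\), so \(P=AD\). Tokens and links keep their labels, and all other objects have label zero.

Every weight is at least \(H^2\), so a pattern has at most \(A\) objects. By the choice of \(H\), a multiset is a pattern if and only if

\[
\Bigl(\sum a,\ \sum z,\ \sum f\Bigr)\le(A,0,0)\quad\text{lexicographically}. \tag{2}
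\]

Lids and the block have \(a>A/2\), and they are the only objects that can have \(f>0\).

**Lemma 5.** *A pattern with \(\sum a=A\) has \(\sum z=0\), and it has one of the following forms:*

1. *coins and possibly the block;*
2. *a lid at \(v\) and a load at \(v\);*
3. *a lid at \(v\), the plug at \(v\), and one coin.*

**Proof.** By (2), \(\sum z\le0\). If there is no lid, every object must have \(z=0\), which gives the first form.

Let there be a lid at \(v\). The other objects have \(\sum a=3a_v+4<A/2\) and \(\sum z\le3z_v+Z<2Z\). So they include no lid, block or grain, at most three tokens, and at most one object that is a link or a plug. Modulo \(8\), the coordinate \(a\) equals \(1\) for tokens, \(4\) for links, \(7\) for plugs and \(0\) for coins, and the sum must be \(7\). This leaves two possibilities.

The first is a link, three tokens at vertices \(v_1,v_2,v_3\), and \(r\ge0\) coins. Then \(v_1+v_2+v_3+r=3v\). The function \(z_v\) is decreasing and strictly convex, so \(z_{v_1}+z_{v_2}+z_{v_3}\ge3z_v\). Equality is required, and it holds only for \(v_1=v_2=v_3=v\) and \(r=0\).

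The second is the plug at some \(v'\) and \(r=3(v-v')+1\) coins. Then \(v'\le v\), and the requirement \(z_{v'}\le z_v\) forces \(v'=v\). \(\square\)

**Lemma 6.** *Let a pattern \(T\) have waste \(d/A\). Then \(d\ge0\), and there is a set \(U\) of at most \(d/c\) vertices such that*

\[
\sum_{e\text{ not meeting }U}\|\ell(T)_e\|\le\varepsilon^2d/c .
\]

**Proof.** We have \(d=A-\sum a-\sum f\).

Let \(\sum a<A\). At most one object has \(f>0\), and its \(f\) is at most \(1\). Hence \(d\) is at least the total value of the tokens and links in \(T\). Let \(U\) consist of the vertices of the tokens of value at least \(c\). Every other token or link can be completed to a load by blanks and \(h_0\). Lemma 4 with \(\sigma=0\) bounds the norm of its label by \(\varepsilon^2u/c\). Summing these bounds gives the claim.

Let \(\sum a=A\). By Lemma 5 and (2), \(d=-\sum f\ge0\). Only the second form can have a non-zero label, and there \(d=u(M)-\sigma\). If \(d<c\), take \(U=\varnothing\) and apply Lemma 4. Otherwise take \(U=\{v\}\). Then only the link contributes to the sum, and it contributes at most \(1/Q\le\varepsilon^2\). \(\square\)

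Let \(\mathcal T\) consist of the following patterns. Each has price \(1\), and every object occurs in one of them.

* **(T1)** \(A/8\) coins \(C_0\).
* **(T2)** The block; at most one object chosen from \(C_0\), \(h_0\), the plugs and the blanks; and enough grains to make \(\sum a=A-1\).
* **(T3)** The block, three coins whose indices sum to \(1\), and enough coins \(C_0\) to make \(\sum a=A\).
* **(T4)** A lid \((v,\sigma)\), the plug at \(v\), and \(C_\sigma\).
* **(T5)** A load \(M\) at \(v\) with label zero, and the lid \((v,u(M))\).

**Lemma 7.** *These data form a \(K\)-scheme with \(K\) polynomial in \(L\).*

**Proof.** The first two requirements of (S1) follow from Lemma 6. For the third, replace one coin in (T1) by \(C_{1/D}\). We now apply Lemma 2 with \(\xi=C_0-C_{1/D}\) and \(\eta_e=h_e-h_0\).

Compare the patterns (T3) with indices \((\sigma,\,1/D,\,1-\sigma-1/D)\) and \((\sigma+1/D,\,0,\,1-\sigma-1/D)\). This gives \(C_\sigma-C_{\sigma+1/D}\equiv\xi\), and hence \(C_\sigma\equiv C_0-D\sigma\xi\).

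Let \(s\) denote the grain. By (T2), \(X\equiv-(A/2-9)s\), and each optional object in (T2) is congruent to \(as\). Now (T1) gives \(As\equiv0\), and (T3) gives \(s\equiv D\xi\). Therefore \(P\xi\equiv0\). Together with (T4), this shows that \(h_0\), the blanks, and all objects other than tokens and links are congruent to multiples of \(\xi\).

From now on we also disregard multiples of \(\xi\). By (T5), every load with label zero is then congruent to zero. In particular, the coarse tokens at \(v\) depend additively on their labels. Write \((v,e,0)\) for the coarse token with label \(\mathbf 1_e/q\). Then

\[
q\,(v,e,0)\equiv0,\qquad (v,e,j)+2\,(v,e,j+1)\equiv0\quad(0\le j<J),\qquad (v,e,J)+h_e\equiv0 .
\]

It follows that every token is a combination of the \(\eta_e\), and that \(Q\eta_e\equiv0\).

All coefficients used are polynomial in \(A\), \(D\) and \(2^J\), hence in \(L\). So are \(B\), \(P\) and the cardinality of \(\mathcal T\). \(\square\)

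**Lemma 8.** *Let \(b(\theta)\) be the number of edges with \(\|\theta_e\|<\varepsilon\). For every \(\theta\in G\),*

\[
\frac{\tau-b(\theta)}{1+\varepsilon}\ \le\ \frac Ac\,\varphi(\theta)\ \le\ (1+\varepsilon)\tau .
\]

**Proof.** Put \(d=A\varphi(\theta)\). Apply Lemma 6 to the patterns of an optimal family and take the union of the sets \(U\). It has at most \(d/c\) vertices. Among the edges that it misses, at most \(\varepsilon d/c\) have \(\|\theta_e\|\ge\varepsilon\). Adding one end of each missed edge gives \(\tau\le(1+\varepsilon)d/c+b(\theta)\).

For the upper bound, take a minimum cover and assign each edge to an end that belongs to it. Each \(\theta_e\) is a multiple of \(1/q\) plus a sum of distinct numbers \((-2)^{-j}/q\), \(1\le j\le J\), as one sees by choosing the terms in the order \(j=J,\dots,1\). So the part of \(\theta\) assigned to \(v\) is the total label of one coarse token \(k\) and some distinct chain tokens at \(v\).

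If \(k\) is not blank, pack it with two blanks, \(h_0\) and the lid \((v,u(k)-c)\). The waste is \(c/A\). Pack each chain token with the block and enough grains to make \(\sum a=A-1\). The waste is its value divided by \(A\). The values of all chain tokens at \(v\) sum to at most \(9\beta c=\varepsilon c\). Thus each vertex of the cover costs at most \((1+\varepsilon)c/A\). \(\square\)

**Theorem 1.** *There is an absolute constant \(\delta_0>0\) with the following property. Let \(\gamma>0\). Suppose that a randomized polynomial algorithm, given \(B\), \(p\) and a random list \(S\) of length \(n\) drawn from \(p\), finds \(F^*(S)\) with error probability at most \(\delta_0\), for all sufficiently large \(n\), all powers of two \(B\le n^\gamma\) and all distributions \(p\) on \(I_B\). Then \(\mathrm{NP}\subseteq\mathrm{BPP}\).*

**Proof.** Put \(\delta_0=c\varepsilon/10^4\). Take an instance of the problem in Fact A; we may assume that \(L\) is large. Build the scheme above, and let \(p\) be proportional to \(\sum_{T\in\mathcal T}T\). This distribution is \(K\)-admissible for some \(K\) polynomial in \(L\). Take \(n=\lceil\max(K^{14},B^{1/\gamma})\rceil\).

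Choose \(\theta\) uniformly in \(G\). Choose \(\rho\) uniformly among the multiples of \(1/P\) with

\[
c(t+\varepsilon L)/A\le\rho\le c(t+2\varepsilon L)/A .
\]

This interval has length greater than \(c\varepsilon/1024\), so for large \(L\) the chosen pairs have density at least \(c\varepsilon/2000\) in \(\widehat G\). By (1), we can decide in polynomial time whether \(\varphi(\theta)\le\rho\), with error probability at most \(1/5+o(1)\).

If \(\tau\le t\), Lemma 8 gives \(\varphi(\theta)\le\rho\) for every choice of the pair.

Let \(\tau\ge t+10\varepsilon L\). The events \(\|\theta_e\|<\varepsilon\) are independent and have probability at most \(2\varepsilon+1/Q\le2.1\varepsilon\). Hence \(b(\theta)\le5\varepsilon L\) with probability \(1-o(1)\). In that case \(\varphi(\theta)\le\rho\) would give

\[
\tau\le(1+\varepsilon)(t+2\varepsilon L)+5\varepsilon L<t+10\varepsilon L,
\]

so \(\varphi(\theta)>\rho\).

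We have distinguished the two cases of Fact A with error probability below \(1/3\). \(\square\)

**Corollary.** *Unless \(\mathrm{NP}\subseteq\mathrm{BPP}\), for no \(\gamma>0\) does a polynomial algorithm have estimates \((0,\delta_n)\) with \(\delta_n\to0\) on the class of all distributions with \(B\le n^\gamma\).*

## 6.

We turn to symmetric distributions. They require a different construction, and the notation of Sections 4 and 5 is no longer in force.

Let \(q\ge2\) be a power of two. Let \(G=(\mathbb Z/q\mathbb Z)^E\), identified with \((q^{-1}\mathbb Z/\mathbb Z)^E\) when we use Lemma 2. Fix a constant \(d\ge1\), and call an element of \(G\) *sparse* if it has at most \(d\) non-zero coordinates. Let a set \(\Gamma\) of sparse elements and a positive integer \(t\) be given.

For every sparse element take three *tokens* with that label, and number all the tokens \(k=1,\dots,\nu\). Put \(M=13\nu^{11}\) and \(s_k=5\sum_{i=0}^{11}(kM)^i\). For integers \(c_k\) we have

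\[
\sum|c_k|\le12,\quad \sum c_ks_k=0\quad\Longrightarrow\quad\text{all }c_k=0 . \tag{3}
\]

Indeed, the numbers \(\sum_kc_kk^i\), \(0\le i\le11\), are less than \(M\) in absolute value, so they must all vanish. The Vandermonde determinant then gives (3).

Let \(H\) be the least power of two exceeding \(\max(t,24s_\nu)\). It is polynomial in \(q\), \(|E|\) and \(t\). Let \(B\ge64H^5\) be any power of two, and put \(U_r=H+\dots+H^r\). We write each weight as \(B/4+u\) and call \(u\) its *offset*.

The *outer* objects have as offsets all multiples of \(H^5\) in \([-B/8,B/8]\). The *inner* objects have the following offsets and their negatives:

* *coins of level \(i\)*: \(\sigma H^i\), with \(0\le i\le4\) and integer \(0<\sigma<H\);
* *tokens*: \(s_kU_4\);
* *sums*: \(\bigl(\sum_{k\in Y}s_k\bigr)U_r\), where \(1\le r\le4\) and \(Y\) is a set of two or three distinct tokens with total label zero;
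* *keys*: \(3s_kU_r+1\), where \(1\le r\le4\) and \(3\ell(k)\in\Gamma\).

A negative token has the opposite label. All objects other than tokens have label zero. The price of an object is its weight divided by \(B\). Thus \(P=B\), and the waste of a pattern is its free space divided by \(B\).

**Lemma 9.** *A pattern with free space \(w\le H\) either has label zero, or has the offsets \(s_kU_4,\ s_kU_4,\ s_kU_4,\ -(3s_kU_4+1)\) with \(3\ell(k)\in\Gamma\). In the second case \(w=1\) and the label is \(3\ell(k)\).*

**Proof.** Inner offsets are less than \(H^5\) in absolute value. So a pattern has at most four inner objects, and if it has four, it has nothing else.

We may assume that a token, positive or negative, is present. Then there are at most three coins, and some \(i\in\{1,2,3,4\}\) is not the level of any of them.

Write each inner offset in base \(H\), giving all its digits the sign of the offset. Let \(S_j\) be the sum of the \(j\)-th digits over the pattern. Since \(H^5\) divides \(B/4\) and all outer offsets,

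\[
S_iH^i+\Bigl(w+\sum_{j<i}S_jH^j\Bigr)
\]

is divisible by \(H^{i+1}\). The term in parentheses is less than \(5H^i\) in absolute value, and \(|S_i|\le12s_\nu<H/2\). Hence the whole expression is zero and \(|S_i|<5\). But \(S_i\) is an integer combination of the \(s_k\), so it is a multiple of \(5\). Therefore \(S_i=0\).

Call an object *active* if its \(i\)-th digit is non-zero; every token is active. By (3), for each \(k\) the signed occurrences of \(s_k\) in the active objects cancel.

Suppose that for every \(k\) the active keys cancel among themselves. Then so do the tokens and active sums. Replace each \(s_k\) by \(\ell(k)\). Every sum contributes zero, so the tokens have total label zero.

Otherwise the active keys contribute at least \(3\), in absolute value, to the coefficient of some \(s_k\). A token or a sum contributes at most \(1\). So the pattern consists of one key and three tokens or sums of the opposite sign, each containing \(s_k\). No other \(s_{k'}\) in these three objects could cancel, so all three are copies of the token \(k\). Thus

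\[
-w=\pm\bigl(3s_k(U_4-U_r)-1\bigr).
\]

Since \(0\le w\le H\), we must have \(r=4\) and the plus sign. \(\square\)

Two of the objects listed may have the same offset. Lemma 9 shows that their labels then agree: apply it to one of them, the negative of the other, and two objects of offset zero. So the label is a function of the weight.

Multiplication by \(3\) permutes the sparse elements, so every element of \(\Gamma\) has the form \(3\ell(k)\). Lemma 9 therefore gives

\[
\varphi(\theta)\le t/B\quad\Longleftrightarrow\quad\theta\text{ is a sum of at most }t\text{ elements of }\Gamma, \tag{4}
\]

where repetitions are allowed.

Let \(\mathcal T\) consist of all quadruples whose offsets sum to zero, together with the two patterns with weights

\[
(3B/8,\,3B/8,\,B/4),\qquad(B/8,\,B/8,\,B/4,\,B/4,\,B/4).
\]

**Lemma 10.** *There is a constant \(c_0\) with the following property. Let \(p\) be a \((B/2)\)-symmetric distribution on the weights above, with all probabilities at least \(p_*>0\). Then for \(K\ge B^{c_0}/p_*\) the data form a \(K\)-scheme, and \(p\) is \(K\)-admissible.*

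**Proof.** Condition (S1) follows from Lemma 9 and the pattern with offsets \(-1,0,0,0\).

Let \([u]\) be the object with offset \(u\). Put \(\langle u\rangle=[u]-[0]\) and \(\xi=\langle1\rangle\). The quadruples give \(4[0]\equiv0\) and \(\langle-u\rangle\equiv-\langle u\rangle\). They also give

\[
\langle u_1+u_2+u_3\rangle\equiv\langle u_1\rangle+\langle u_2\rangle+\langle u_3\rangle
\]

whenever all four numbers are offsets. By induction, \(\langle u\rangle\equiv u\xi\) for coins and outer objects. The same follows for sums and keys, since they are built by adding one coin at a time. The pattern with five objects gives \([0]\equiv(B/4)\xi\), and hence \(B\xi\equiv0\).

Now disregard multiples of \(\xi\). The sums with \(r=4\) show that any two or three distinct tokens with total label zero add up to zero. Since each label has three tokens, we obtain in turn:

* the tokens with label zero vanish;
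* tokens with equal labels are congruent;
* tokens with labels \(g\) and \(g'\) add up to a token with label \(g+g'\), provided that \(g+g'\) is sparse.

Let \(\eta_e=\langle s_kU_4\rangle\) for a token \(k\) whose label is the generator of coordinate \(e\). Then every token is a combination of the \(\eta_e\), and \(q\eta_e\equiv0\). All coefficients are polynomial in \(B\), so Lemma 2 applies.

Finally, \(\sum_{T\in\mathcal T}T\) is symmetric. Put \(\alpha=p_*/(5|\mathcal T|)\), where \(|\mathcal T|\le B^4+2\). The vector \(p-\alpha\sum T\) is symmetric and non-negative. It is therefore a non-negative combination of quadruples with offsets \(u,u,-u,-u\). This proves admissibility. \(\square\)

We now choose \(\Gamma\). Let \(\Phi\) be a 3-CNF formula in which each variable occurs a bounded number of times. Some of its variables, \(x_1,x_2,\dots\), are designated as *inputs*.

Form the usual graph [1]. Each variable gives an edge joining its two literals. Each clause gives a triangle, whose vertices are joined to the respective literals of the clause. Let \(E\) be the edge set and \(d\) the bound on the degrees. Let \(t\) be the number of variables plus twice the number of clauses. Every cover of size at most \(t\) has exactly \(t\) vertices and contains exactly one literal of each variable. The sets of literals that arise in this way are precisely the satisfying assignments.

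A *move at a vertex \(v\)* is an element of \(G\) supported on the edges at \(v\), with one restriction for each input \(x_i\). On the edge of this variable, a move at \(x_i\) must be odd and a move at \(\neg x_i\) must be even. Let \(\Gamma\) be the set of all moves. For \(\theta\in G\), let \(x(\theta)\) be the string of parities of \(\theta\) on the edges of the inputs.

**Lemma 11.** *If \(\theta\) has no zero coordinate, then \(\varphi(\theta)\le t/B\) if and only if \(\Phi\) has a satisfying assignment with inputs \(x(\theta)\).*

**Proof.** We use (4). If \(\theta\) is a sum of at most \(t\) moves, their vertices form a cover. So these vertices are distinct and define a satisfying assignment. Exactly one of the moves is made at an end of the edge of \(x_i\), so the parity of \(\theta\) on this edge is the value of \(x_i\).

Conversely, take a cover of size \(t\) given by a satisfying assignment with inputs \(x(\theta)\). Assign each edge to an end in the cover. This splits \(\theta\) into \(t\) moves. \(\square\)

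**Theorem 2.** *Let \(\gamma>0\). Suppose that a randomized polynomial algorithm, given \(B\), \(p\) and a random list \(S\) of length \(n\) drawn from \(p\), finds \(F^*(S)\) with error probability at most \(n^{-\gamma}\), for all sufficiently large \(n\), all powers of two \(B\le n^\gamma\) and all \((B/2)\)-symmetric distributions \(p\) supported in \([B/8,3B/8]\). Then \(\mathrm{NP}\subseteq\mathrm{BPP}\).*

**Proof.** Satisfiability of 3-CNF formulas with bounded occurrences is NP-complete [1]. Given such a formula, designate no inputs. Let \(q\) be the least power of two with \(q\ge100|E|\), and let \(B=64H^5\). Let \(p\) be uniform on the weights, let \(K=\lceil B^{c_0+1}\rceil\), and let \(n=\lceil\max(K^{14},(10B)^{1/\gamma})\rceil\).

Take \(\rho=t/B\) and a uniform \(\theta\). These pairs have density \(1/B\), and \(\theta\) has a zero coordinate with probability at most \(1/100\). By (1) and Lemmas 10 and 11, we decide satisfiability in polynomial time with error probability at most

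\[
B(n^{-\gamma}+K^{-3})+1/100<1/3 .\qquad\square
\]

## 7.

Finally we remove the dependence of the distribution on \(n\). Bins now have capacity \(1\). The construction of Section 6 allows every sufficiently coarse dyadic weight in \([1/8,3/8]\) as an outer object, so it can be nested. The input of the simulated computation will be supplied by the sampling noise.

By the Cook–Levin construction, for each power of two \(L\) one can build, in time polynomial in \(L\), a 3-CNF formula \(\Phi_L\) with bounded occurrences, with \(L\) inputs, and with the following property. Suppose that the input string has the form

\[
1^j\,0\ \bar m\ x'\,x'', \tag{5}
\]

where \(\bar m\) is the number \(m\) written with \(\log_2L\) bits, \(x'\) has length \(m\), and \(x''\) is arbitrary. Then this input extends to a satisfying assignment if and only if the \(j\)-th nondeterministic Turing machine accepts \(x'\) within \(L\) steps.

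For \(k\ge1\) put \(L_k=2^{34^k}\). Apply Section 6 to \(\Phi_{L_k}\), taking for \(q\) the least power of two with \(q\ge L_k|E|\). Let \(H_k\) be the resulting value of \(H\), and use the capacity

\[
B_k=64H_k^5B_{k-1},\qquad B_0=1 .
\]

Let \(V_k\subset[1/8,3/8]\) be the set of weights divided by \(B_k\). Every point of \(V_{k-1}\) is an outer object at level \(k\), so \(V_1\subseteq V_2\subseteq\dots\). Since \(L_1\cdots L_k\le L_k^2\), the number \(B_k\) is polynomial in \(L_k\). Fix an integer \(C\) such that \(2B_k^{c_0+1}\le L_k^C\) for all \(k\).

Define \(\mu\) as follows. Choose a level \(k\ge2\) with probability \(L_k^{-C}-L_{k+1}^{-C}\), and level \(1\) with the remaining probability. Then choose a uniform point of \(V_k\). This distribution is symmetric about \(1/4\).

Let \(\mu_k\) be the law of the point conditioned on the level being at most \(k\). The total variation distance between lists of length \(n\) drawn from \(\mu\) and from \(\mu_k\) is at most

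\[
nL_{k+1}^{-C}=nL_k^{-34C}. \tag{6}
\]

In particular, \(n\) samples from \(\mu\) can be generated, up to total variation distance \(\delta\), in time polynomial in \(n/\delta\).

**Theorem 3.** *For lists \(S\) of \(n\) independent weights with the distribution \(\mu\) and bins of capacity \(1\), the following statements are equivalent.*

*(a) Finding \(F^*(S)\) is easy on the average.*

*(b) Deciding whether \(F^*(S)\) equals the total weight of \(S\) rounded up is easy on the average.*

*(c) Every language in NP is easy on the average under every polynomial-time samplable sequence of distributions.*

**Proof.** Clearly (a) implies (b).

Assume (b). By Fact B, it is enough to treat a language in NP under the uniform distribution. Let the language be accepted in polynomial time by the \(j\)-th machine, and let \(\delta\) and a uniform string \(x'\in\{0,1\}^m\) be given.

Take the least \(k\) such that \(L=L_k\) is at least \(2^{j+3}/\delta\), bounds the running time of the machine on strings of length \(m\), and leaves room for (5). Since \(L_{k+1}=L_k^{34}\), this \(L\) is polynomial in \(m/\delta\).

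The distribution \(\mu_k\) is symmetric and gives each point of \(V_k\) probability at least \(L^{-C}/(2B_k)\). So Lemma 10 applies with \(K=L^{2C}\). Put \(n=K^{14}\); then (6) equals \(K^{-3}\). Run the algorithm from (b) with error parameter \(K^{-3}\). On lists drawn from \(\mu_k\) it errs with probability at most \(2K^{-3}\). Since prices equal weights here, it answers exactly the question required in Lemma 1.

Set \(\rho=t/B_k\). Complete \(x'\) to a string (5) with uniform \(x''\), and choose \(\theta\) uniformly among the elements for which \(x(\theta)\) is this string. Because \(x'\) is uniform, the pair \((\rho,\theta)\) is uniform on a subset of \(\widehat G\) of density \(1/(2^{j+1}LB_k)\). The probability that \(\theta\) has a zero coordinate is at most \(2|E|/q\le2/L\).

By (1) and Lemma 11, we decide whether \(x'\) is accepted with error probability at most

\[
3K^{-3}\cdot2^{j+1}LB_k+2/L\ \le\ 2^{j+3}/L\ \le\ \delta .
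\]

The time is polynomial in \(L\), hence in \(m/\delta\). This proves (c).

Assume (c). Given \(n\) and \(\delta\), take the least \(k\) for which (6) is at most \(\delta/2\). Consider pairs \((S,m)\), where \(S\) is drawn from \(\mu_k\) and \(m\) is uniform in \(\{1,\dots,n\}\). Indexed by \(n\) and \(\lceil1/\delta\rceil\), they form a polynomial-time samplable family. So the NP question whether \(F^*(S)\le m\) can be answered with error probability at most \(\delta/(2n)\) in time polynomial in \(n/\delta\). Asking it for every \(m\) finds \(F^*(S)\) with error probability at most \(\delta/2\) under \(\mu_k\), and hence at most \(\delta\) under \(\mu\). This proves (a). \(\square\)

**Remark.** The theorems concern the exact optimum and do not exclude an additive error of one bin. The distributions are constructed for the purpose, and the constant \(\delta_0\) is extremely small. Theorems 2 and 3 do not exclude a failure probability that tends to zero slowly. We do not know whether the constant probability of Theorem 1 can be obtained for \(B\)-regular distributions or for one fixed distribution, nor whether the \(B\)-asymmetric class of [2] contains hard distributions.
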